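# Networks with Independent Random Links: A Sharp Lower Bound on the Expected Algebraic Connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kar and Moura design a sensor network with random links by maximizing the algebraic connectivity $\lambda_2(\overline L)$ of the mean Laplacian. Their convergence bound depends instead on $\mathrm E\lambda_2(L)$, which $\lambda_2(\overline L)$ bounds only from above. This paper supplies a sharp lower bound. Consider $N$ sensors whose links form independently, with arbitrary probabilities, and let $\mu$ be the smaller of $\lambda_2(\overline L)$ and the expected minimum degree. We show that: (1) $\mathrm E|\lambda_2(L)-\mu|=O(\sqrt\mu+(\mu\ln N)^{1/3})$, with no assumption on the maximum degree; (2) both error terms are needed, so $\mu\gg\sqrt{\ln N}$ is exactly the range where $\mathrm E\lambda_2(L)\sim\mu$ holds for all such networks; and (3) an analogous estimate holds for the largest eigenvalue. In this range we obtain an asymptotic formula for the convergence factor of Kar and Moura. We also show that, among networks with $\lambda_2(\overline L)\ge c\ln N$ for fixed $c$, the Erdős–Rényi network has the smallest $\mathrm E\lambda_2(L)$, up to $o(\ln N)$. At this scale, this gives the exact worst-case loss from maximizing $\lambda_2(\overline L)$ in place of $\mathrm E\lambda_2(L)$.

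## I. Introduction

We study how much the mean of a random topology reveals about the topologies that are actually drawn. The question comes from Kar and Moura [1], who choose link probabilities to speed up average consensus under a communication budget. They replace their objective in two steps. First they pass to the expected algebraic connectivity $\mathrm E\lambda_2(L)$ of the random Laplacian. Then they pass to $\lambda_2(\overline L)$, where $\overline L=\mathrm EL$, which semidefinite programming can maximize. The second step rests on simulations and on Jensen's inequality, $\mathrm E\lambda_2(L)\le\lambda_2(\overline L)$. A guarantee needs an inequality in the other direction.

One obstruction is plain: a single sensor with few live links makes $\lambda_2(L)$ small. We show that, for independent links, this is the only obstruction, up to an error whose order we determine. If $\delta$ is the minimum degree, then

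$$\mathrm E\lambda_2(L)\ \ge\ \mu-K\left(\sqrt\mu+(\mu\ln N)^{1/3}\right),\qquad \mu=\min\{\lambda_2(\overline L),\mathrm E\delta\},$$

with $K$ an absolute constant, while always $\mathrm E\lambda_2(L)\le\mu+1$. The bound is informative once $\mu$ exceeds a large multiple of $\sqrt{\ln N}$. Examples show that neither this threshold nor the exponent $1/3$ can be improved.

For arbitrary link probabilities, the standard tool is matrix concentration [2], [3]. It bounds $\lambda_2(L)$ below by $\lambda_2(\overline L)$ less a term of order $(\lambda_2(\overline L)\ln N)^{1/2}$, and the matrix Chernoff bound gives nothing when $\lambda_2(\overline L)=c\ln N$ with $c<2$. The Gaussian comparison theorem of [4] carries an error term of at least the same order. The finer estimates of [5], [6] concern adjacency matrices and normalized or regularized Laplacians.

The closest earlier results concern more homogeneous models. Kolokolnikov, Osting, and von Brecht [7] find the asymptotics of $\lambda_2(L)$ for Erdős–Rényi graphs of logarithmic degree, and [9] treats the two-block model. Bandeira [8] shows that the largest eigenvalue of a centered random Laplacian is close to its largest diagonal entry when the row variances are comparable and large enough. The idea that degrees govern the edge of the spectrum comes from these works. With Weyl's inequality, [8] gives a bound that *subtracts* the largest degree deficit from $\lambda_2(\overline L)$. Our result says that the two effects do not add: to leading order, only the worse one counts.

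The paper is arranged as follows. Section II gives the model, and Section III collects probabilistic tools. Section IV proves the eigenvalue estimates. Section V constructs the matching examples. Section VI applies the estimates to the design problem of [1], and Section VII concludes.

## II. Distributed Average Consensus

### A. Random Topology

There are $N\ge3$ sensors, and $\ell=\ln N$. The adjacency matrix $A$ is symmetric with zero diagonal. Its entries $A_{uv}$, $u<v$, are independent Bernoulli variables with arbitrary means $P_{uv}\in[0,1]$. The degree $d_v$ of node $v$ has mean $\overline d_v$ and variance $\sigma_v^2\le\overline d_v$. The minimum and maximum degrees are $\delta$ and $\Delta$.

With $D=\mathrm{diag}(d_v)$ and $\overline D=\mathrm ED$, the Laplacian and its mean are $L=D-A$ and $\overline L=\overline D-P$. Eigenvalues are listed in increasing order, and $J=\mathbf 1\mathbf 1^T$. Define

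$$\mu=\min\{\lambda_2(\overline L),\mathrm E\delta\},\qquad \nu=\max\{\lambda_N(\overline L),\mathrm E\Delta\},\qquad s(t)=\sqrt t+(t\ell)^{1/3}.$$

Every graph with nonnegative weights satisfies $\lambda_2\le\frac N{N-1}\delta$, see [16], and $\Delta\le\lambda_N\le2\Delta$. Together with Jensen's inequality, these give

$$\mathrm E\lambda_2(L)\le\tfrac N{N-1}\mu\le\mu+1,\qquad \nu\le\mathrm E\lambda_N(L)\le2\nu. \tag{1}$$

For $t\ge\sqrt\ell$ and $s=s(t)$, we have

$$t\le s^2,\qquad t\ell\le s^3,\qquad \ell\le s^2. \tag{2}$$

The letter $K$ denotes absolute constants that may change from line to line, and $a\lesssim b$ means $a\le Kb$.

### B. Convergence Factor and Topology Design

The consensus iteration is $x(i+1)=(I-\alpha L(i))x(i)$, where the $L(i)$ are independent copies of $L$. Reference [1] bounds the expected error by powers of the *convergence factor*

$$C(\alpha,\overline L)=\mathrm E\|I-\alpha L-J/N\|,$$

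whose best value is $C^*(\overline L)=\min_\alpha C(\alpha,\overline L)$. Our statements on consensus concern this factor. The error of a given trajectory may decay faster.

Given link costs $\chi_{uv}\ge0$ and a budget $U$, a design $P$ is feasible if $\sum_{u<v}\chi_{uv}P_{uv}\le U$. The problem called RCCC in [1] minimizes $C^*(\overline L)$ over feasible designs. Its convex substitute, ARCCC, maximizes $\lambda_2(\overline L)$. We write $\phi(U)$ for the optimal value of ARCCC.

## III. Preliminary Results

### A. Known Inequalities

Besides symmetrization and the Chernoff, Bernstein, and Efron–Stein inequalities [12], [13], we use five published results. Matrices have dimension at most $N$.

**(F1) Matrix Laplace transform** [3, Sec. 3]. For independent random symmetric matrices $X_i$ and a fixed symmetric $H$,
$$\mathrm E\,\mathrm{Tr}\exp\Big(H+\sum X_i\Big)\le\mathrm{Tr}\exp\Big(H+\sum\ln\mathrm Ee^{X_i}\Big).$$
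If $\mathrm Ee^{X_i}\preceq I+G_i$, then $\ln\mathrm Ee^{X_i}\preceq G_i$. The inequalities of Markov and Jensen then give, for any fixed symmetric $\Lambda$,
$$\Pr\Big\{\sum X_i\not\preceq\sum G_i+\Lambda\Big\}\le\mathrm{Tr}\,e^{-\Lambda},\qquad \mathrm E\lambda_{\max}\Big(\sum(X_i-G_i)\Big)\le\ell.$$

**(F2) Matrix Bernstein inequality** [3]. If the $X_i$ are independent, symmetric, and centered, with $\|X_i\|\le R$, then $\mathrm E\|\sum X_i\|\lesssim(\ell\,\|\sum\mathrm EX_i^2\|)^{1/2}+R\ell$.

**(F3) Independent entries** [10, Sec. 3]. If $X$ is symmetric, with independent centered entries on and above the diagonal and $|X_{uv}|\le R$, then $\mathrm E\|X\|\lesssim\max_u(\sum_v\mathrm EX_{uv}^2)^{1/2}+R\sqrt\ell$.

**(F4) Finner's inequality** [11]. If each event $B_v$ depends only on the links at node $v$, then
$$\Pr\{\text{no }B_v\text{ occurs}\}\le\prod_v(1-\Pr B_v)^{1/2}\le\exp\Big(-\tfrac12\sum_v\Pr B_v\Big).$$

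**(F5) Kolmogorov's converse inequality** [12, Lemma 8.1]. There is an absolute $\kappa\ge1$ with the following property. Let $V$ be a sum of independent centered variables bounded by $1$ in absolute value, with total variance $\sigma^2>0$. Then $\Pr\{V>r\}\ge e^{-r^2/\sigma^2}$ whenever $\kappa\sigma\le r\le\sigma^2/\kappa$.

### B. Degrees and Eigenvalues

The first Lemma lets us turn estimates that hold with constant probability into estimates of expectations.

**Lemma 1.** We have $\mathrm{Var}\,\lambda_2(L)\lesssim\mu+\ell$ and $\mathrm{Var}\,\delta\lesssim\mathrm E\delta+\ell$. Also, $\mathrm{Var}\,\lambda_N(L)\lesssim\nu$ and $\mathrm{Var}\,\Delta\lesssim\nu$.

*Proof.* Each of the four variables is a minimum or a maximum of sums $\sum_eA_ec_e$ over links, with coefficients $c_e\in[0,2]$. For the eigenvalues, $c_{uv}=(x_u-x_v)^2$ with $x\perp\mathbf 1$ a unit vector. Let $c^*$ be an optimal choice.

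Resampling link $e$ lowers a maximum by at most $A_ec_e^*$. By the one-sided Efron–Stein inequality, the variance of a maximum is at most twice its mean. Now use (1).

Resampling $A_e$ to $A_e'$ raises a minimum by at most $A'_ec_e^*$. The variance of a minimum is therefore at most $2\,\mathrm E\sum_eP_ec_e^*$.

Put $\theta=1-e^{-1}$, and let $L_e$ be the Laplacian of the single link $e$. Since $L_e/2$ is a projection, $\mathrm E\exp(-A_eL_e/2)=I-\theta P_eL_e/2$. By (F1), $\mathrm E\lambda_{\max}(\theta\overline L-L)\le2\ell$. For $\lambda_2(L)$, this gives $\theta\,\mathrm E\sum P_ec_e^*\le\mathrm E\lambda_2(L)+2\ell$.

Likewise $\mathrm E\exp(\theta\overline d_v-d_v)\le1$, so $\mathrm E\max_v(\theta\overline d_v-d_v)\le\ell$. For $\delta$, this gives $\theta\,\mathrm E\sum P_ec_e^*\le\mathrm E\delta+\ell$. ∎

Let $\delta_*$ be the largest integer $k$ with $\sum_v\Pr\{d_v<k\}\le\frac12$. Let $\Delta_*$ be the smallest integer $k$ with $\sum_v\Pr\{d_v>k\}\le\frac12$. Put $\mu_*=\min\{\lambda_2(\overline L),\delta_*\}$ and $\nu_*=\max\{\lambda_N(\overline L),\Delta_*\}$.

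**Lemma 2.** We have $\Pr\{\delta\ge\mu_*\}\ge\frac12$ and $\Pr\{\Delta\le\nu_*\}\ge\frac12$. Moreover, $|\mu_*-\mu|\lesssim\sqrt{\mu+\ell}$ and $|\nu_*-\nu|\lesssim\sqrt\nu$.

*Proof.* The union bound gives $\Pr\{\delta\ge\delta_*\}\ge\frac12$, and (F4) gives $\Pr\{\delta\le\delta_*\}\ge1-e^{-1/4}$. By Chebyshev's inequality, $|\delta_*-\mathrm E\delta|\le3\sqrt{\mathrm{Var}\,\delta}$. The same argument applies to $\Delta$.

Lemma 1 now gives the claim for $\nu_*$, and the claim for $\mu_*$ when $\mu=\mathrm E\delta$. Otherwise $\mu=\lambda_2(\overline L)\ge\mu_*$. With $b=\mathrm E\delta-\mu>0$, we then have
$$\delta_*\ge\mu+b-K\sqrt b-K\sqrt{\mu+\ell}\ge\mu-K^2/4-K\sqrt{\mu+\ell}.\qquad∎$$

### C. Sums of Rank One Matrices

The next Lemma is a matrix Chernoff bound in which a short vector counts for less than a full dimension. Grouping terms by size to remove a logarithm is an idea familiar from dimension-free norm bounds such as [14].

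**Lemma 3.** Let $X_v\ge0$ be independent, with $\Pr\{X_v>r\}\le e^{-r}$ for $r\ge0$. Let $a_v$ be fixed nonzero vectors with $\|a_v\|^2\le R$ and $\sum_v\exp(-R/\|a_v\|^2)\le1$. With probability at least $0.998$,
$$\sum_vX_va_va_v^T\preceq2\sum_va_va_v^T+44R\,I.$$

*Proof.* For $j\ge0$, let class $j$ consist of the $v$ with $2^j\le R/\|a_v\|^2<2^{j+1}$. Let $F_j$ be the span of the vectors in classes $0,\dots,j$, and let $F_{-1}=\{0\}$. The hypothesis gives $\dim F_j\le\exp(2^{j+1})$. Let $\Pi_i$ be the orthogonal projection onto $F_i\cap F_{i-1}^\perp$.

Put $\theta_j=2^{j-1}/R$. In class $j$ we have $\theta_j\|a_v\|^2\le\frac12$. Since $\mathrm Ee^{qX_v}\le1+2q$ for $0\le q\le\frac12$,
$$\mathrm E\exp(\theta_jX_va_va_v^T)\preceq I+2\theta_ja_va_v^T.$$

Apply (F1) on the space $F_j$, with $\Lambda_j=\sum_{i\le j}(2^{i+1}+2j+7)\Pi_i$. Except with probability at most $(j+1)e^{-2j-7}$,
$$\sum_{\text{class }j}X_va_va_v^T\preceq2\sum_{\text{class }j}a_va_v^T+2^{1-j}R\,\Lambda_j.$$

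The exceptional probabilities sum to less than $0.002$. When we add the inequalities, the coefficient of $\Pi_i$ is at most $R\sum_{j\ge i}2^{1-j}(2^{i+1}+2j+7)\le(8+8+28)R$. ∎

We also need a version of Rudelson's inequality [15].

**Lemma 4.** Let $r_u$ be independent random vectors, each a sum of fixed vectors with independent uniform signs. Suppose that each $S_u=\mathrm Er_ur_u^T$ has trace at most $\tau$, where $\tau>0$. Then
$$\mathrm E\Big\|\sum_ur_ur_u^T\Big\|\le3\Big\|\sum_uS_u\Big\|+8\tau\ell.$$

*Proof.* Let $\theta=1/(8\tau)$, and let $\zeta$ be an independent standard Gaussian vector. Then
$$\mathrm Ee^{2\theta\|r_u\|^2}=\mathrm Ee^{2\sqrt\theta\,\zeta^Tr_u}\le\mathrm Ee^{2\theta\zeta^TS_u\zeta}=\det(I-4\theta S_u)^{-1/2}\le\sqrt2.$$

Also $\mathrm E(x^Tr_u)^4\le3(x^TS_ux)^2$ and $\exp(\theta r_ur_u^T)\preceq I+\theta e^{\theta\|r_u\|^2}r_ur_u^T$. By Cauchy–Schwarz, $\mathrm E\exp(\theta r_ur_u^T)\preceq I+3\theta S_u$. The Lemma follows from (F1). ∎

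## IV. Extreme Laplacian Eigenvalues: Random Topology

The norm of $L-\overline L$ can be much larger than the error we are after. We therefore split a test vector as $x=z+y$. The quadratic form of $\overline L$, after a shift, is diagonal in $z$, so it can pay for degree deficits node by node. The remainder $y$ has small coordinates, so its contribution concentrates.

### A. Splitting a Vector

**Lemma 5.** Let $H\succeq0$, and let $M=\mathrm{diag}(M_v)$ with all $M_v>0$. Put $z=M^{-1/2}H^{1/2}x$ and $y=x-z$. Then
$$\sum_vM_vz_v^2=x^THx,\qquad |y_v|\le\frac{\|(M-H)e_v\|}{M_v}\,\|x\|.$$

*Proof.* The identity is immediate. Next, $y_v=M_v^{-1/2}x^T(\sqrt{M_v}\,I-H^{1/2})e_v$. For $h\ge0$, we have $|\sqrt{M_v}-\sqrt h|\le|M_v-h|/\sqrt{M_v}$. The spectral theorem for $H$ therefore gives
$$\|(\sqrt{M_v}\,I-H^{1/2})e_v\|\le M_v^{-1/2}\|(M_vI-H)e_v\|.$$
Finally, $M_ve_v=Me_v$. ∎

### B. Degree Fluctuations

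**Lemma 6.** Let $t\ge\sqrt\ell$ and $s=s(t)$. Fix a sign, and put $V_v=\pm(d_v-\overline d_v)$. Let $\mathcal V$ be a set of nodes, with numbers $M_v$ such that
$$s\le M_v\le100s^2,\qquad \overline d_v\le\min\{100s^2,\ t+M_v\}\qquad(v\in\mathcal V),$$
and suppose that $\Pr\{V_v\le M_v\text{ for all }v\in\mathcal V\}\ge\frac12$. Let $x\mapsto y$ be a fixed linear map satisfying

$$|y_v|\le2\sqrt{\overline d_v}\,\|x\|/M_v\qquad(v\in\mathcal V). \tag{3}$$

Put $z=x-y$ and $\widetilde V_v=\min\{(V_v)_+,M_v\}$. With probability at least $0.99$, for all $x$,

$$\sum_{v\in\mathcal V}\widetilde V_vx_v^2\le\sum_{v\in\mathcal V}\widetilde V_vz_v^2+Ks\left(\|x\|^2+\|z\|^2\right). \tag{4}$$

*Proof.* We have $x_v^2-z_v^2=y_v(x_v+z_v)$. By Cauchy–Schwarz, it is enough to show

$$\sum_{v\in\mathcal V}\widetilde V_v^2y_v^2\lesssim s^2\left(\|x\|^2+\|y\|^2\right). \tag{5}$$

Write $V_v=V_v^<+V_v^>$, separating the links to nodes $u<v$ from the links to nodes $u>v$. Truncate each part as $V_v$ was truncated, so that $\widetilde V_v\le\widetilde V_v^<+\widetilde V_v^>$. The variables $\widetilde V_v^>$ are independent of each other, and so are the $\widetilde V_v^<$.

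Put $b_v=2(\sigma_v^2+M_v)\le400s^2$. Bernstein's inequality gives $\Pr\{V_v^>>r\}\le e^{-r^2/b_v}$ for $0\le r\le M_v$. Hence $X_v=(\widetilde V_v^>)^2/b_v$ has the tail required by Lemma 3. The same holds for the other part.

Define $a_v$ by $a_v^Tx=\sqrt{b_v}\,y_v$, and discard zero vectors. By (3), $\|a_v\|^2\le4b_v\overline d_v/M_v^2$. We check the remaining hypotheses of Lemma 3 with $R=192\kappa^2s^2$.

*Nodes with $\sigma_v^2\le2\kappa^2M_v$.* Here $b_v\le6\kappa^2M_v$. By (2),
$$\|a_v\|^2\le24\kappa^2(1+t/s)\le48\kappa^2s^2/\ell.$$
Thus $\|a_v\|^2\le R$ and $\exp(-R/\|a_v\|^2)\le N^{-4}$.

*Nodes with $\sigma_v^2>2\kappa^2M_v$.* Here $M_v\le\overline d_v/2$, so $\sigma_v^2\le\overline d_v\le2t\le2M_v^2$. Also $b_v\le3\sigma_v^2$, and therefore
$$\|a_v\|^2\le24t\sigma_v^2/M_v^2\le48t\le R.$$
The value $r=2\kappa M_v$ lies in the range of (F5), so $\Pr\{V_v>M_v\}\ge\exp(-4\kappa^2M_v^2/\sigma_v^2)$. It follows that
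$$\exp(-R/\|a_v\|^2)\le\exp(-8\kappa^2M_v^2/\sigma_v^2)\le e^{-2}\Pr\{V_v>M_v\}.$$

By (F4) and the hypothesis, $\sum_{v\in\mathcal V}\Pr\{V_v>M_v\}\le2\ln2$. The sum of $\exp(-R/\|a_v\|^2)$ over both kinds of nodes is thus at most $N^{-3}+2e^{-2}\ln2<1$.

Lemma 3 now gives
$$\sum_{v\in\mathcal V}(\widetilde V_v^>)^2y_v^2\le800s^2\|y\|^2+44R\|x\|^2$$
for all $x$, with probability at least $0.998$. The same holds for $\widetilde V^<$, and (5) follows. ∎

### C. Link Fluctuations

The next Lemma is what allows arbitrarily large degrees.

**Lemma 7.** Let $s\ge\sqrt\ell$, $\widehat D=\overline D+s^2I$, and $\Xi=L-\overline L$. Let $x$ range over a fixed Euclidean space of dimension at most $N$, with norm $\|\cdot\|_*$. Let $x\mapsto g\in\mathbb R^N$ be a fixed linear map such that
$$g^T\overline Lg\le\|x\|_*^2,\qquad |g_u-g_v|\le\|x\|_*/s^2\quad\text{for all }u,v.$$
With probability at least $0.9$, for all $x$ and all $w\in\mathbb R^N$,
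$$|w^T(A-P)w|+2|w^T\Xi g|+|g^T\Xi g|\le\frac Ks\left(w^T\widehat Dw+\|x\|_*^2\right).$$

*Proof.* Each of the three terms is controlled by an operator norm. We show that each norm has expectation at most $K/s$, and Markov's inequality then finishes the proof.

The matrix $\widehat D^{-1/2}(A-P)\widehat D^{-1/2}$ has entries bounded by $s^{-2}$, and the variances in each row sum to at most $s^{-2}$. By (F3), its expected norm is at most $K/s$.

Take orthonormal coordinates for $\|\cdot\|_*$, and write $g_u-g_v=f_{uv}^Tx$. Then $\|f_{uv}\|^2\le s^{-4}$ and $\sum_{u<v}P_{uv}f_{uv}f_{uv}^T\preceq I$. By (F2),

$$\mathrm E\Big\|\sum_{u<v}(A_{uv}-P_{uv})f_{uv}f_{uv}^T\Big\|\lesssim\frac{\sqrt\ell}{s^2}+\frac\ell{s^4}\lesssim\frac1s. \tag{6}$$

This controls $g^T\Xi g$.

It remains to bound the map $x\mapsto\widehat D^{-1/2}\Xi g$. Its row $u$ is $\widehat D_{uu}^{-1/2}\sum_v(A_{uv}-P_{uv})f_{uv}^T$. We treat the terms with $v>u$, as those with $v<u$ are handled in the same way. By symmetrization, at the cost of a factor $2$ we may use the rows
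$$r_u=\widehat D_{uu}^{-1/2}\sum_{v>u}\epsilon_{uv}A_{uv}f_{uv},$$
where the $\epsilon_{uv}$ are independent signs. Given $A$, Lemma 4 applies with
$$\sum_uS_u\preceq s^{-2}\sum_{u<v}A_{uv}f_{uv}f_{uv}^T,\qquad \tau=s^{-4}\Big(1+\max_u d_u/\widehat D_{uu}\Big).$$

By (6), $\mathrm E\|\sum S_u\|\lesssim s^{-2}$. Since $\mathrm E\exp(d_u-2\overline d_u)\le1$, we have $\mathrm E\max_u(d_u-2\overline d_u)_+\le\ln(N+1)\le2s^2$, and so $\mathrm E\tau\le5s^{-4}$. The expected squared norm of the matrix with rows $r_u$ is therefore at most $K(s^{-2}+\ell s^{-4})\le2Ks^{-2}$. ∎

### D. The Eigenvalue Estimates

**Lemma 8.** If $0\le t\le\mu$ and $\Pr\{\delta\ge t\}\ge\frac12$, then $\Pr\{\lambda_2(L)\ge t-Ks(t)\}\ge\frac14$.

*Proof.* Put $s=s(t)$. Let $\gamma\ge1$ be an absolute constant to be chosen at the end. No other constant in the estimates below depends on $\gamma$. If $t\le\gamma s$, the claim is trivial. We may thus assume $t>\gamma s$, which implies $t\ge\sqrt\ell$ and $s\ge\sqrt t\ge\gamma$.

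*The splitting.* Put
$$t'=t-\gamma s,\qquad H=\overline L-t'(I-J/N)\succeq0,\qquad M=\overline D-t'I.$$
Since $\overline d_v\ge\mathrm E\delta\ge t$, we have $\gamma s\le M_v\le\overline d_v$. Also $M-H=P-t'J/N$, so
$$\|(M-H)e_v\|\le\sqrt{\overline d_v}+t'/\sqrt N\le2\sqrt{\overline d_v}.$$
Split $x=z+y$ by Lemma 5. Then (3) holds at every node, and for $x\perp\mathbf 1$,

$$x^T\overline Lx=t'\|x\|^2+\sum_vM_vz_v^2. \tag{7}$$

Call $v$ *light* if $\overline d_v\le100s^2$, and *heavy* otherwise. Let $g$ equal $y$ on heavy nodes and zero on light nodes, and put $w=x-g$. Thus $w_v=x_v$ on light nodes and $w_v=z_v$ on heavy nodes. On $\mathbf 1^\perp$, define the positive definite quadratic form
$$Q=s^2\left(\|x\|^2+\|z\|^2\right)+\sum_{\text{heavy}}\overline d_vz_v^2.$$

*The link terms.* From (2) and (7), $x^T\overline Lx\le100Q$. Directly, $w^T\widehat Dw\le101Q$. Since $\overline L\preceq2\overline D$,
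$$g^T\overline Lg\le2x^T\overline Lx+4w^T\overline Dw\le604Q.$$

At a heavy node $M_v\ge\overline d_v/2$, so (3) gives $|g_v|\le0.4\|x\|/s\le0.4\sqrt Q/s^2$. Lemma 7 therefore applies with $\|x\|_*^2=604Q$. Expanding $(w+g)^T\Xi(w+g)$, we obtain, with probability at least $0.9$, for all $x\perp\mathbf 1$,

$$x^TLx\ge x^T\overline Lx+\sum_v(d_v-\overline d_v)w_v^2-KQ/s. \tag{8}$$

*The degree terms.* Lemma 6 applies to the light nodes, with $V_v=\overline d_v-d_v$, because $\delta\ge t$ implies $V_v\le M_v$. At a heavy node, Chernoff's inequality gives $\Pr\{d_v<\overline d_v/2\}\le e^{-\overline d_v/8}\le N^{-12}$.

Hence, with probability at least $\frac12-0.1-0.01-N^{-11}>\frac14$, the following hold together: $\delta\ge t$, the bounds (4) and (8), and $d_v\ge\overline d_v/2$ at all heavy nodes. On this event, (4), (7), and (8) give
$$x^TLx\ge t'\|x\|^2+\sum_{\text{light}}(M_v-\widetilde V_v)z_v^2+\sum_{\text{heavy}}(d_v-t')z_v^2-K_1Q/s,$$
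with $K_1$ absolute.

At a light node, $\widetilde V_v=(V_v)_+\le\overline d_v-t=M_v-\gamma s$. At a heavy node, $d_v-t'\ge\overline d_v/4+\gamma s$. Therefore
$$x^TLx\ge(t'-K_1s)\|x\|^2+(\gamma-K_1)s\|z\|^2+\Big(\frac14-\frac{K_1}s\Big)\sum_{\text{heavy}}\overline d_vz_v^2.$$

Choose $\gamma=\max\{1,4K_1\}$. Since $s\ge\gamma$, the last two terms are nonnegative. Thus $\lambda_2(L)\ge t-(\gamma+K_1)s$. ∎

**Lemma 9.** If $t\ge\nu$ and $\Pr\{\Delta\le t\}\ge\frac12$, then $\Pr\{\lambda_N(L)\le t+Ks(t)\}\ge\frac14$.

*Proof.* Again put $s=s(t)$, with $\gamma\ge1$ to be chosen. If $t\le\gamma s$, the claim follows from $\lambda_N(L)\le2\Delta$. Otherwise $t\ge\sqrt\ell$, and we put
$$t'=t+\gamma s,\qquad H=t'I-\overline L\succeq0,\qquad M=t'I-\overline D.$$

Then $\gamma s\le M_v\le2s^2$, $\overline d_v\le t$, and $M-H=-P$. Lemmas 5 and 6 apply to all nodes, with $V_v=d_v-\overline d_v$. By (F3), $\|A-P\|\le Ks$ with probability at least $0.9$. When $\Delta\le t$, we have $(V_v)_+\le M_v-\gamma s$. So, with probability at least $\frac14$, for all $x$,
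$$t'\|x\|^2-x^TLx=\sum_vM_vz_v^2-\sum_vV_vx_v^2+x^T(A-P)x\ge\gamma s\|z\|^2-K_2s\left(\|x\|^2+\|z\|^2\right).$$
The constant $K_2$ does not depend on $\gamma$. Choose $\gamma=\max\{1,K_2\}$. ∎

**Theorem 10.** There is an absolute constant $K$ such that every network with $N\ge3$ nodes and independent links satisfies
$$\mathrm E|\lambda_2(L)-\mu|\le K\left(\sqrt\mu+(\mu\ln N)^{1/3}\right),$$
$$\mathrm E|\lambda_N(L)-\nu|\le K\left(\sqrt\nu+(\nu\ln N)^{1/3}\right).$$

*Proof.* If $\mu<\sqrt\ell$, then $s(\mu)\ge\mu$, and the first bound follows from (1). Otherwise $\sqrt{\mu+\ell}\lesssim s(\mu)$ by (2). Lemmas 2 and 8, with $t=\min\{\mu,\mu_*\}$, give
$$\Pr\{\lambda_2(L)\ge\mu-Ks(\mu)\}\ge\tfrac14.$$

By Lemma 1, the standard deviation of $\lambda_2(L)$ is at most $Ks(\mu)$. Chebyshev's inequality then gives $\mathrm E\lambda_2(L)\ge\mu-Ks(\mu)$. Combining this with (1) and the bound on the standard deviation proves the first estimate.

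The second estimate follows in the same way from Lemma 9, with $t=\max\{\nu,\nu_*\}$. ∎

**A note on Theorem 10.** When $\mu\ge\sqrt\ell$, Lemma 2 lets us center the two estimates at $\mu_*$ and $\nu_*$. The law of $d_v$ is given by the coefficients of the polynomial $\prod_u(1-P_{uv}+P_{uv}\omega)$ in $\omega$. Thus $\mu_*$ and $\nu_*$ require two eigenvalues of $\overline L$ and $O(N^3)$ further arithmetic operations. No Monte Carlo simulation is needed.

## V. Sharpness of the Lower Bound

Our examples are *hub networks*. The hub is a clique of $h$ nodes whose links never fail. Every other node $v$ is linked to each hub node with the same probability $q_v$. Let $\overline L_0$ be the principal submatrix of $\overline L$ on the nodes outside the hub.

**Lemma 11.** In a hub network, $\lambda_2(\overline L)\ge\min\{h,\lambda_{\min}(\overline L_0)\}$.

*Proof.* A vector supported on the hub with zero sum is an eigenvector, with eigenvalue $h+\sum q_v$. Any $x\perp\mathbf 1$ orthogonal to all these vectors takes a constant value $b$ on the hub. Then $x'=x-b\mathbf 1$ vanishes on the hub, and
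$$x^T\overline Lx=x'^T\overline Lx'\ge\lambda_{\min}(\overline L_0)\|x'\|^2\ge\lambda_{\min}(\overline L_0)\|x\|^2.\qquad∎$$

**Theorem 12.** There are absolute constants $\beta>0$ and $n_0$ with the following property. For all integers $n\ge n_0$ and $N\ge7n$, some network on $N$ nodes with independent links has $n\le\mu\le n+1$ and
$$\mathrm E\lambda_2(L)\le n-\beta\min\left\{n,\ \sqrt n+(n\ln N)^{1/3}\right\}.$$

*Proof.* We give one construction for each error term.

*Case 1: $\ell\ge9\sqrt n$.* Put
$$k=\left\lfloor\min\left\{\frac n4,\Big(\frac{\ell^2}{81n}\Big)^{1/3}\right\}\right\rfloor\ge1,\qquad r=\sqrt{kn},\qquad m=\lceil r\rceil,\qquad h=n+m-k.$$
Then $m\le3r/2$ and $\max\{n,2m\}\le h\le2n$. Also
$$r\ge\tfrac13\min\{n,(n\ell)^{1/3}\}\ge\tfrac16\min\{n,s(n)\}.$$

Outside a hub of size $h$, form as many disjoint *cells* as possible. A cell is a complete bipartite graph with sides of sizes $k$ and $n$, whose links never fail. Take $q_v=m/h$ on the small side. Take $q_v=1$ on the large side and on leftover nodes. There are no other links. Since $N\ge e^{9\sqrt n}$, there are at least $\sqrt N$ cells when $n_0$ is large.

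Every node of a cell has mean degree $n+m$. The block of $\overline L_0$ on a cell therefore has least eigenvalue $n+m-r\in[n,n+1]$. Lemma 11 gives $\lambda_2(\overline L)\ge n$. The min–max principle, applied to two cells, gives $\lambda_2(\overline L)\le n+1$. Every realization has $\delta\ge n$. Hence $n\le\mu\le n+1$.

Call a cell *cut* if all links from its small side to the hub fail. Cells are cut independently, each with probability
$$(1-m/h)^{kh}\ge4^{-km}\ge N^{-1/4},$$
because $m/h\le\frac12$ and $km\le\frac32k^{3/2}\sqrt n\le\ell/6$. For large $n_0$, at least two cells are cut with probability at least $1-1/N$.

In a cut cell, take the vector equal to $2/\sqrt k$ on the small side, $1/\sqrt n$ on the large side, and zero elsewhere. Its Rayleigh quotient for $L$ is
$$\frac{4n+(n+m)-4r}5\le n-\frac r2.$$
No link joins two cells, so two cut cells force $\lambda_2(L)\le n-r/2$. Since $\lambda_2(L)\le N$ always, $\mathrm E\lambda_2(L)\le n-r/2+1$.

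*Case 2: $\ell<9\sqrt n$.* Here $s(n)\le4\sqrt n$. Take a hub of size $2n$, two further cliques of size $2n+1$ whose links never fail, and one special node $v$. Put $q=\frac12$ on the two cliques and on $v$, and $q=1$ on all remaining nodes.

Lemma 11 gives $\lambda_2(\overline L)\ge n$. All degrees other than $d_v$ are at least $2n$, so $\delta=d_v$ and $\mu=n$.

Let $Z$ be the Rayleigh quotient of the difference of the indicator vectors of the two cliques. It has mean $n$ and is independent of $d_v$. Since $\lambda_2(L)\le\min\{Z,d_v+1\}$, Jensen's inequality gives
$$\mathrm E\lambda_2(L)\le\mathrm E\min\{n,d_v+1\}\le n+1-\mathrm E(n-d_v)_+.$$
The variable $d_v$ is binomial with parameters $2n$ and $\frac12$, so $\mathrm E(n-d_v)_+=\frac n2\binom{2n}n4^{-n}\ge\sqrt n/4$. ∎

**Corollary 13.** Let $0<t_N\le N-1$. The ratio $\mathrm E\lambda_2(L)/\mu$ tends to $1$ uniformly over $N$-node networks with independent links and $\mu\ge t_N$ if and only if $t_N/\sqrt{\ln N}\to\infty$.

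*Proof.* Sufficiency follows from Theorem 10. If $t_N\le B\sqrt\ell$ along a subsequence, apply Theorem 12 with $n=\lceil B\sqrt\ell\rceil$. Then $s(n)/n$ stays bounded away from zero. ∎

## VI. Topology Optimization: Performance Results

### A. The RCCC Objective

Reference [1] proves $1-C^*(\overline L)\ge\mathrm E\lambda_2(L)/(2d_{\max})$, where $d_{\max}$ is the largest number of realizable links at a node. When $\mu\gg\sqrt{\ln N}$, we can replace this bound by an asymptotic equality.

**Theorem 14.** Let $\mu>0$ and $\varepsilon=s(\mu)/\mu=\mu^{-1/2}+(\mu^{-2}\ln N)^{1/3}$. Then
$$(1-K\varepsilon)\,\frac{2\mu}{\mu+\nu}\ \le\ 1-C^*(\overline L)\ \le\ \frac N{N-1}\cdot\frac{2\mu}{\mu+\nu}.$$

*Proof.* Write $\lambda_i=\lambda_i(L)$. A weight $\alpha\le0$ gives $C\ge1$. For $\alpha>0$,
$$1-C(\alpha,\overline L)=\mathrm E\min\{\alpha\lambda_2,\ 2-\alpha\lambda_N\}\le\frac{2\,\mathrm E\lambda_2}{\mathrm E\lambda_2+\mathrm E\lambda_N}.$$
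The upper bound now follows from (1).

For the lower bound we may assume $\varepsilon\le1$. Then (2) gives $\mu+\ell\le2\varepsilon^2\mu^2$. Put $X=\lambda_2+\lambda_N$, and choose $2/\alpha=\mathrm EX+\varepsilon\nu$. Using $(a-b)_+\le a^2/(4b)$ for $b>0$, we get
$$1-C(\alpha,\overline L)=\alpha\left(\mathrm E\lambda_2-\mathrm E(X-2/\alpha)_+\right)\ge\alpha\Big(\mathrm E\lambda_2-\frac{\mathrm{Var}\,X}{4\varepsilon\nu}\Big).$$

By Lemma 1 and $\nu\ge\mu$,
$$\frac{\mathrm{Var}\,X}{\varepsilon\nu}\lesssim\frac{\nu+\ell}{\varepsilon\nu}\le\frac{\mu+\ell}{\varepsilon\mu}\le2\varepsilon\mu.$$
Finally, $s(\nu)\le\varepsilon\nu$. Theorem 10 thus gives $2/\alpha\le(1+K\varepsilon)(\mu+\nu)$ and $\mathrm E\lambda_2\ge(1-K\varepsilon)\mu$. ∎

### B. ARCCC: Worst-Case Performance

For $c>0$, the function $I_c(a)=c-a+a\ln(a/c)$ decreases from $c$ to $0$ on $[0,c]$. Put $a(c)=0$ for $c\le1$. For $c>1$, let $a(c)\in(0,c)$ be the root of $I_c(a)=1$.

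The constant $a(c)$ was found in [7] for the Erdős–Rényi graph. For general networks, the matrix Chernoff bound gives only the root of $I_c(a)=2$, because a single link has a Laplacian of norm $2$. The next Theorem closes this gap.

**Theorem 15.** Fix $c>0$. As $N\to\infty$, the minimum of $\mathrm E\lambda_2(L)$ over networks with independent links and $\lambda_2(\overline L)\ge c\ln N$ is $(a(c)+o(1))\ln N$. The uniform design $P_{uv}=c\ln N/N$ attains this value asymptotically.

*Proof.* For the lower bound we may assume $c>1$. Every mean degree is at least $(1-1/N)c\ell$. For fixed $0<a<a(c)$, Chernoff's inequality gives, uniformly over such networks,
$$\Pr\{d_v\le a\ell\}\le N^{-I_c(a)+o(1)}=o(1/N).$$
Hence $\mu\ge(a(c)-o(1))\ell$. Theorem 10 then gives $\mathrm E\lambda_2(L)\ge(1-o(1))\mu$.

The uniform design has $\lambda_2(\overline L)=c\ell$. For fixed $a(c)<a<c$, Stirling's formula gives $\Pr\{d_v=\lfloor a\ell\rfloor\}=N^{-I_c(a)+o(1)}$, with $I_c(a)<1$. By (F4), $\Pr\{\delta>a\ell\}=o(1/N)$. So $\mathrm E\delta\le a\ell+o(1)$, and (1) completes the proof. ∎

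Let $\psi(U)$ be the largest value of $\mathrm E\lambda_2(L)$ over feasible designs.

**Corollary 16.** Fix $c>0$. For any costs and budget with $\phi(U)=c\ln N$, every ARCCC solution satisfies
$$\mathrm E\lambda_2(L)\ge\Big(\frac{a(c)}c-o(1)\Big)\psi(U).$$
The constant $a(c)/c$ is best possible, even when all links have the same cost.

*Proof.* The inequality follows from Theorem 15 and $\psi(U)\le\phi(U)$.

For sharpness, take unit costs and $U=c\ell(N-1)/2$. Every feasible design has $(N-1)\lambda_2(\overline L)\le\mathrm{Tr}\,\overline L\le2U$. Equality throughout forces $\overline L=c\ell(I-J/N)$. Thus the uniform design is the only ARCCC solution, and it has $\mathrm E\lambda_2(L)=(a(c)+o(1))\ell$.

Now let $d$ be the largest even integer at most $c\ell-1$. Every fixed $d$-regular graph is feasible. A random $d$-regular graph with $d=O(N^{2/3})$ has all nontrivial adjacency eigenvalues of size $O(\sqrt d)$ with high probability [17]. Hence $\psi(U)\ge(c-o(1))\ell$. ∎

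For example, the guaranteed fraction is about $0.19$ at $c=2$, and it tends to $1$ as $c\to\infty$.

**A note on Corollary 16.** The Corollary concerns the second replacement made in [1]. The first replacement ignores $\nu$, and this can cost a factor of order $N$.

Take a hub of $9$ nodes and $U=9(N-9)$. Let links cost $0$ inside the hub, $1$ between the hub and the other nodes, and $4$ elsewhere. By Lemma 11, $\phi(U)\ge9$. Suppose that an ARCCC solution uses, on average, $X$ links of cost $1$ and $Y$ links of cost $4$. The budget gives $X+4Y\le U$. Summing the mean degrees outside the hub gives $X+2Y\ge(1-1/N)U$. So $X\ge(1-2/N)U$, which implies $\nu\ge N-11$, while $\mu\le9$.

Theorem 14 now gives $1-C^*(\overline L)=O(1/N)$. For $N\ge81$, however, a fixed $4$-regular expander is feasible, and it keeps $1-C^*$ bounded away from zero.

## VII. Conclusions

For independent links, the algebraic connectivity is the smaller of $\lambda_2(\overline L)$ and the expected minimum degree, up to a mean error $O(\sqrt\mu+(\mu\ln N)^{1/3})$. Both error terms are attained, and the estimate is asymptotically exact for all such networks precisely when $\mu\gg\sqrt{\ln N}$. In that range, the objective of Kar and Moura satisfies $1-C^*(\overline L)\sim2\mu/(\mu+\nu)$. When their semidefinite program has value $c\ln N$ with $c$ fixed, its solutions asymptotically secure a fraction $a(c)/c$ of the best expected algebraic connectivity, and no larger fraction can be guaranteed.
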